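# ON LYAPUNOV CERTIFICATES WITH SMALL RADIUS AND SHORT PROOFS

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of verifying a trained neural Lyapunov function by branch-and-bound is well predicted by an integral of its inverse certified radius, which suggests training for a larger radius. We ask whether the certificates with the best radius also have the shortest proofs, and show that they do not. Consider a stable vector field in dimension $n\ge2$, sampled with period $h$, and a verifier that relaxes $V(x)$ and $V(F(x))$ separately on axis-aligned boxes. A quadratic certificate needs $\Theta(h^{-n/2})$ boxes, and no certificate improves its radius integral by more than a constant factor. Yet for every closed loop built from analytic functions and ReLUs, in almost every linear coordinate system, any smooth Lyapunov function can be uniformly approximated by certificates that need only $O(\log^n(1/h))$ boxes at the same decay rate. For $n\ge3$ the two objectives conflict: a proof with $N$ boxes forces a radius integral of $\Omega(h^{1-n}N^{2-n})$. We also show that in general neither the large weights of our certificates nor the genericity of the coordinates can be avoided.

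## 1 Introduction

Neural Lyapunov functions are commonly verified by branch-and-bound (BaB) over the state space, with linear relaxations on each box (Yang et al., 2024; Shi et al., 2026). Anonymous (2026) relate the cost of this search to the *certified radius* $\rho(x)$, the half side of the largest certifiable cube centred at $x$. They prove that $\int\rho^{-n}$ governs the cost of contracted verifiers, which accept a box only if an enlarged copy is certifiable. They also find that it predicts the cost of the uncontracted $\alpha,\beta$-CROWN on trained certificates. Since existing training methods do not consistently reduce it, they identify the radius as the place where training should act.

This raises two questions. How much can any training method improve the radius integral? And would the best certificate for that objective be cheap to verify? A predictor can be accurate on today's certificates and still rank the best ones incorrectly.

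We answer both in terms of the sampling period $h$. A step $F(x)=x+hf(x)$ lowers a smooth $V$ by order $h$, while relaxing $V$ on a box of width $w$ loses order $w^2$. Boxes therefore have width $\sqrt h$. No certificate escapes this scale when cubes are centred at every point. A proof, however, uses only one partition, and a certificate can put all of its nonlinearity at the faces of that partition. There are three results.

- **Polylogarithmic proofs** (Section 4.1). Under a generic condition on the nullclines of $f$, an arbitrarily small uniform change to a smooth Lyapunov function lowers its proof size to $O(\log^n(1/h))$, and to $O(1)$ in the plane. The network also has polylogarithmic size (Theorem 2).
- **A conflict between radius and proof size** (Section 4.2). Every smooth Lyapunov function already has the optimal radius integral up to a constant. For $n\ge3$, every certificate with a polylogarithmic proof has a polynomially worse one (Theorem 4).
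- **What short proofs require** (Section 5). Approximating a non-separable Lyapunov function with $N$ boxes takes a Lipschitz constant $\Omega(1/(hN))$. In degenerate coordinates, every certificate may need $\Omega(h^{-1/2})$ boxes.

## 2 Related work

**Verification cost.** The specification, the certified radius and its integral are from Anonymous (2026), who note that their lower bound on proof size fails without contraction. We optimize over certificates and show that this failure is exponential and generic. The exponent $n/2$ for a fixed smooth function is familiar from the cluster problem in global optimization (Du & Kearfott, 1994).

**Piecewise affine certificates.** Continuous piecewise affine Lyapunov functions exist on fine simplicial meshes (Hafstein, 2007; Li et al., 2015). Bailkoski et al. (2026) distil neural certificates onto such meshes, with a sufficient mesh width proportional to the decrease margin, which here is of order $h$. On boxes, a continuous piecewise affine function is a sum of univariate functions, so we need steep transitions between cells. Letting a Lyapunov function jump down along trajectories is standard for hybrid systems (Branicky, 1998; Iervolino et al., 2017). Trading a change of gradient for jumps on a fine grid appears in Alberti (1991). Our task is to give all the jumps the signs prescribed by the flow.

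**Certificates designed for the verifier.** Shi et al. (2026) train on an adaptive partition, and Yang et al. (2024) regularize weights to ease verification. Baader et al. (2020; 2024) study which functions have networks that a relaxation can analyse precisely. To our knowledge, no earlier construction gives box proofs subpolynomial in $1/h$ for general nonlinear systems under separate relaxation.

## 3 Setting

Let $n\ge2$, let $f:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz with $f(0)=0$, and put $F(x)=x+hf(x)$. The verification region is $K=\overline{B\setminus B_0}$, where $B$ is a cube and $B_0$ is a core box with $0$ in its interior. Boxes are closed and axis-aligned. Write $b=\max_B|f|$, and $Q(x,w)$ for the cube with centre $x$ and half side $w$.

A *certificate* is a continuous $V\ge0$ with $V(0)=0$ and $V>0$ on $K$. With the level normalized to 1 and $\lambda\in(0,1)$, the specification on $K$ is
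$$V(x)>1\quad\text{or}\quad\big(V(F(x))\le\lambda V(x)\ \text{ and }\ F(x)\in\operatorname{int}B\big).$$

**Verifiers.** A box $Q\subseteq B$ is *accepted* if $V>1$ on $Q$, or if $F(Q)\subset\operatorname{int}B$ and some affine function $\ell$, a *witness*, satisfies
$$V\circ F\le\ell\le\lambda V\quad\text{on }Q.\tag{1}$$
Interval bounds, CROWN (Zhang et al., 2018) and its optimized version (Xu et al., 2021) produce a witness whenever they prove decrease, provided the two terms share no nonlinear node. Our lower bounds therefore apply to all of them. For the upper bound we give the relaxations explicitly.

A *proof* is a finite family of accepted boxes with disjoint interiors that covers $K$. Let $N(V)$ be the size of a smallest proof, and define
$$\rho(x)=\sup\{w\le1:Q(x,w)\cap B\text{ is accepted}\},\qquad N_\rho(V)=\int_K\rho^{-n}\,dx,$$
with $\sup\emptyset=0$. Up to a constant factor, $N_\rho$ is the estimator of Anonymous (2026) for this acceptance rule. Sub-boxes of accepted boxes are accepted, so $\rho$ is 1-Lipschitz.

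**Assumptions.** The first supplies a smooth certificate for comparison. The second is needed only for the construction.

(A1) *Reference certificate.* $U$ is smooth, $U(0)=0$, and $U>0$ elsewhere on $B$. The set $\Omega=\{x\in B:U\le1\}$ lies in $\operatorname{int}B$, and $\nabla U\cdot f<0$ on $\Omega\setminus\{0\}$. Also $U<1$ on a box $B_1\subset B$ whose interior contains $B_0$. We fix any $\kappa>0$ with $\nabla U\cdot f+\kappa U<0$ on $K\cap\Omega$.

(A2) *Nondegenerate nullclines.* For every nonempty $I\subsetneq\{1,\dots,n\}$, the set
$$\{x\in B:f(x)\ne0,\ f_i(x)=0\text{ for all }i\in I\}$$
is covered by countably many graphs $\{x_I=\xi(x_{I^c})\}$ of smooth maps $\xi:\mathbb R^{I^c}\to\mathbb R^I$.

By the converse Lyapunov theorem (Kurzweil, 1956), every compact subset of the basin of an asymptotically stable equilibrium lies in such an $\Omega$ when $B$ is large enough. We call $V$ *nontrivial* if it has a proof and $V\le1$ on $B_1$. All statements concern sufficiently small $h$. Constants may depend on the fixed data, including $n$, but not on $h$ or $V$.

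## 4 Where short proofs come from

We begin with the cost of the reference certificate. All proofs are in Appendix A.

**Proposition 1** (Smooth certificates). *Assume (A1) and let $\lambda=1-\kappa h$. Then $N(U)$ and $N_\rho(U)$ are $O(h^{-n/2})$. If all $\partial_i^2U$ are nonzero at some point of $\operatorname{int}K\cap\{U<1\}$, as for a quadratic $U$, then $N(U)=\Theta(h^{-n/2})$.*

### 4.1 Curvature can be moved to the faces

Replacing $U$ by an affine function on each grid cell removes the relaxation error inside cells, but creates jumps of order $w^2$ between them. A jump is harmless if the flow crosses it downwards. Tilting the $i$-th slope slightly towards $\operatorname{sign}f_i$ adds a downward jump of order $w$, which dominates.

The difficulty lies at the nullcline $\{f_i=0\}$. There the flow crosses a face in both directions, so the jump must be $O(h)$. Moreover, switching off the tilt in one coordinate creates jumps in the others. We first remove the need for $i$-jumps near $\{f_i=0\}$. We then switch the tilts off exponentially, and cover the jumps caused by each cutoff with a further tilt in one more coordinate. This recursion ends after $n$ rounds. An amplitude that falls by a constant factor per cell drops below $h$ within $O(\log(1/h))$ cells.

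The resulting certificate has the form
$$V=\max\{0,\ \max_a g_a\},\qquad g_a(x)=\ell_a(x)-\frac1h\sum_{i=1}^n\big[(a_i-x_i)_++(x_i-a_i-w)_+\big].\tag{2}$$
Here $a$ indexes the grid cells $Q_a=a+[0,w]^n$ that meet $K$, and each $\ell_a$ is affine.

**Theorem 2** (Polylogarithmic proofs). *Assume (A1) and (A2), fix $\varepsilon>0$, and let $\lambda=1-\kappa h$. There are a dyadic grid of $B$ with $O(\log(1/h))$ cells per side and a certificate (2) such that:*

1. *$|V-U|\le\varepsilon$ on $K$, and $V\le U+\varepsilon$ on $B$.*
2. *Every cell meeting $K$ is accepted, so $N(V)=O(\log^n(1/h))$.*
3. *Acceptance is proved by linear bound propagation on each $g_a$, with suitable ReLU slopes. Any interval enclosures of $f$ suffice, provided their widths tend uniformly to zero with the cell width.*

*For $n=2$ the grid can be chosen independently of $h$.*

The $g_a$ are the outputs of a network with a skip connection and one hidden layer of $O(\log(1/h))$ ReLUs. They are bounded one at a time, like competing logits in robustness verification. Beyond enclosing $f$, checking the proof takes $O(\log^{2n}(1/h))$ arithmetic operations. Longest-edge bisection reaches the grid, so no partition has to be stored. The certified region contains $\{x\in B:U\le1-\varepsilon\}$.

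Call $f$ *tame* if its restriction to every box is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. This includes finite compositions of analytic functions, ReLUs and clamps.

**Proposition 3** (Generic coordinates). *If $f$ is tame, then for almost every invertible matrix $T$, the field $y\mapsto Tf(T^{-1}y)$ satisfies (A2) on every box.*

The Euler step commutes with this change of coordinates. A system containing an equation $\dot x_1=x_2$ can violate (A2) as written, but $T$ may be taken arbitrarily close to the identity.

### 4.2 Short proofs force a small radius

The gradient of a witness has negative inner product with $f$. Since $f$ takes every direction around a stable equilibrium, this gradient must turn. It can turn by only $O(h/\rho^2)$ per unit length, so $\int\rho^{-2}\gtrsim1/h$ along suitable paths. When a proof has few boxes, $\rho$ is large except near their faces. The turning is then concentrated on a short part of the path, which increases $\int\rho^{-n}$ for $n>2$.

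**Theorem 4** (Radius against proof size). *Assume (A1). There is $c>0$ such that, for every $\lambda\in(0,1)$, every nontrivial certificate satisfies*
$$N_\rho(V)\ \ge\ c\,\max\big\{h^{-n/2},\ h^{1-n}N(V)^{2-n}\big\}.$$

The certificate may depend on $h$ and need only be continuous. By Proposition 1, no architecture or training method improves $N_\rho(U)$ by more than a constant factor. The second term gives the conflict.

**Corollary 5** (No certificate is best for both). *Assume (A1), and let $n\ge3$ and $V$ be nontrivial. If $N_\rho(V)=O(h^{-n/2})$, then $N(V)=\Omega(h^{-1/2})$. If $N(V)=h^{-o(1)}$, then $N_\rho(V)\ge h^{-(n-1)+o(1)}$.*

In six dimensions, for example, a quadratic certificate has both $N$ and $N_\rho$ of order $h^{-3}$. Its replacement from Theorem 2 has $N=O(\log^6(1/h))$ and $N_\rho\ge h^{-5+o(1)}$.

## 5 What short proofs require

The weights in (2) have size $1/h$. To see why, let $\Delta_SV$ be the alternating sum of $V$ over the four corners of a two-dimensional axis-parallel rectangle $S$. It vanishes for affine functions and adds up under subdivision.

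**Proposition 6** (Steepness). *If $V$ has a proof, $S\subset\operatorname{int}K$, and $V<1$ on $S$, then*
$$|\Delta_SV|\le2bh\,N(V)\operatorname{Lip}_B(V).$$

Suppose $U$ has a nonzero mixed second derivative somewhere in $\operatorname{int}K\cap\{U<1\}$. For small $\varepsilon$, every $V$ within $\varepsilon$ of $U$ then has $N(V)\operatorname{Lip}_B(V)=\Omega(1/h)$. The weights in Theorem 2 are thus optimal up to logarithms.

Some condition on the nullclines is also necessary. Along a segment parallel to $e_1$ near which $f_1=0$, neighbouring witnesses must almost agree. The other components of $f$ can nevertheless force them to rotate.

**Proposition 7** (Degenerate coordinates). *There are a tame, globally asymptotically stable field on $\mathbb R^3$ and a box $R\not\ni0$ with the following property. If $R\subset K$, then for every $\lambda\in(0,1)$, every certificate with $V\le1$ on $R$ needs $\Omega(h^{-1/2})$ boxes.*

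For this system, an arbitrarily small linear change of coordinates takes the optimal proof size from polynomial to polylogarithmic.

## 6 Discussion

Our results are consistent with the measured accuracy of the radius integral on trained certificates, but they limit its use as an objective. Minimizing it gains at most a constant factor in the integral and, for $n\ge3$, excludes the shortest proofs. Those proofs come from fitting the certificate to a partition. Once the grid and each cell's acceptance alternative are fixed, the acceptance inequalities of Appendix A.4 are linear in the coefficients of the $\ell_a$ and in the ReLU slopes. They can therefore be solved by a linear program of polylogarithmic size.

**Limitations.** The results are asymptotic in $h$ at fixed dimension. Constants may be large, and we report no experiments. Theorem 2 bounds the outputs of (2) separately and makes no claim about relaxing the maximum as a tree of ReLUs. Verifiers that use derivatives of $V$ to bound $V\circ F-V$ jointly can avoid the dependence on $h$ and fall outside (1). We do not know whether the logarithm is needed for $n\ge3$.

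## A Proofs

### A.1 Smooth certificates

Under (A1), fix a compact neighbourhood $X\subset\operatorname{int}B$ of $K\cap\Omega$ and $\gamma>0$ such that
$$\nabla U\cdot f+\kappa U\le-\gamma\quad\text{on }X.\tag{3}$$
Then $f\ne0$ on $X$, and $F(X)\subset\operatorname{int}B$ for small $h$. By compactness there is $\eta_0>0$ such that every set $Y$ of sufficiently small diameter satisfies
$$Y\cap K\ne\emptyset,\quad Y\not\subseteq X\quad\Longrightarrow\quad U\ge1+\eta_0\text{ on }Y.\tag{4}$$

*Proof of Proposition 1.* Taylor's theorem and (3) give $\lambda U-U\circ F\ge\gamma h/2$ on $X$. On a box in $X$ of diameter at most $c\sqrt h$, with $c$ small, a tangent plane of $\lambda U$ is within $\gamma h/4$ of $\lambda U$. Lowering it by $\gamma h/4$ gives a witness. The other boxes of this size that meet $K$ are accepted by (4). This proves both upper bounds.

For the lower bound, fix a cube $W\subset K$ on which $U<1$ and all $|\partial_i^2U|$ are bounded below by a positive constant. An accepted box $Q$ meeting $W$ has a witness, and $0\le U-\ell\le U-U\circ F\le Ch$ on $Q$. Taking second differences along each axis shows that all sides of $Q\cap W$ are $O(\sqrt h)$. Covering $W$ therefore takes $\Omega(h^{-n/2})$ boxes. ∎

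### A.2 Flattening along the nullclines

Put $Z_i=\{x\in X:f_i(x)=0\}$. Define two classes of smooth functions on $\mathbb R^n$, where "near" means on a neighbourhood in $\mathbb R^n$:
$$\mathcal A_0=\{\varphi:\partial_i\varphi=0\text{ near }Z_i\text{ for all }i\},$$
$$\mathcal A_1=\{\varphi:\partial_i\partial_j\varphi=0\text{ near }Z_i\cap Z_j\text{ for all }i\ne j\}.$$

**Lemma 8.** *Assume (A2) and let $k\in\{0,1\}$. For every smooth $\varphi_0$ and $\eta>0$ there is $\varphi\in\mathcal A_k$ with $\|\varphi-\varphi_0\|_{C^k(\mathbb R^n)}<\eta$.*

*Proof.* Let $I(x)=\{i:f_i(x)=0\}$. Call $\varphi$ *flat at $x$* if all its derivatives of order $k+1$ with distinct indices in $I(x)$ vanish near $x$. This is an open condition on $x$, since $I(y)\subseteq I(x)$ for $y$ near $x$. Call a compact $A\subseteq X$ *good* if some smooth $\varphi$ with $\|\varphi-\varphi_0\|_{C^k}<\eta$ is flat at every point of $A$. We must show that $X$ is good.

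Suppose it is not. If the intersection of a chain of compact sets is good, then by openness and compactness so is one of its members. Zorn's lemma therefore gives a minimal compact set $A\subseteq X$ that is not good. It is nonempty.

Choose $x\in A$ with $|I(x)|$ minimal, and put $I=I(x)$. There is an open $O\ni x$ with $I(y)=I$ on $O\cap A$. By minimality, $A\setminus O$ is good. If $I=\emptyset$, flatness on $O\cap A$ is automatic, so $A$ is good, a contradiction.

Otherwise, (A2) covers the locally compact set $O\cap A$ by countably many closed graphs. By Baire's theorem we can shrink $O$ so that $O\cap A$ is nonempty and lies in one graph $\Gamma=\{x_I=\xi(x_{I^c})\}$. The set $A\setminus O$ is still good; let $\varphi$ be a function showing this. The points of $A$ where $\varphi$ is not flat form a compact set $Y\subset O\cap\Gamma$.

Write $z=x_I-\xi(x_{I^c})$ and $\pi x=(\xi(x_{I^c}),x_{I^c})$, and set
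$$\tilde\varphi(x)=\begin{cases}\varphi(\pi x),&k=0,\\ \varphi(\pi x)+\sum_{i\in I}\big[\varphi(\pi x+z_ie_i)-\varphi(\pi x)\big],&k=1.\end{cases}$$
This function has three properties.

- It is flat at every point of $O\cap A$. For $k=0$ it is independent of $x_I$, and for $k=1$ each summand depends on at most one coordinate of $x_I$.
- It equals $\varphi$ near any point of $O\cap A$ where $\varphi$ is flat. Near such a point $\varphi$ is already constant in $x_I$ (for $k=0$) or additively separable in $x_I$ (for $k=1$).
- The difference $\tilde\varphi-\varphi$ and its derivatives of order at most $k$ vanish on $\Gamma$. On compact sets, its derivatives of order $j\le k$ are thus $O(|z|^{k+1-j})$.

Take smooth compactly supported cutoffs $\psi$ and $\chi$, with $\psi=1$ near $Y$, $\operatorname{supp}\psi\subset O$, and $\chi=1$ near $0\in\mathbb R^I$. Put
$$\varphi_r=\varphi+\psi\,\chi(z/r)\,(\tilde\varphi-\varphi).$$
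The third property gives $\|\varphi_r-\varphi\|_{C^k}=O(r)$. Near $Y$ we have $\varphi_r=\tilde\varphi$, and near every other point of $A$ we have $\varphi_r=\varphi$. For small $r$ this shows that $A$ is good, a contradiction. ∎

In particular, $\mathcal A_0$ *contains cutoffs*. Given a compact subset of an open set, approximate a smooth cutoff within $1/4$ by a member of $\mathcal A_0$. Compose it with a smooth map into $[0,1]$ that is 0 below $1/3$ and 1 above $2/3$. The result lies in $\mathcal A_0$, equals 1 near the compact set, and has compact support in the open set.

### A.3 Tilting the gradient

**Lemma 9.** *Assume (A1) and (A2), and let $\eta>0$. There are a smooth $P$ with $|P-U|\le\eta$ and constants $\delta,\beta,C>0$ with the following property. For every integer $L\ge1$ there are smooth $p:\mathbb R^n\to\mathbb R^n$ and $m_i:\mathbb R^n\to[0,3^n]$ such that $|p-\nabla U|\le\eta$ everywhere and, on $X$, with $\sigma=p-\nabla P$:*

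*(a) $m_i=0$ wherever $|f_i|<\beta$;*

*(b) $\sigma_if_i\ge0$ and $\delta m_i\le|\sigma_i|\le3\delta m_i$;*

*(c) $|\nabla m_i|+\sum_{j\ne i}|\partial_ip_j|\le CL(m_i+2^{-L})$ and $|\partial_ip_i|\le CL$.*

*Proof.* **Step 1: no jumps are needed near the nullclines.** Choose $P\in\mathcal A_1$ with $|P-U|$ and $|\nabla P-\nabla U|$ at most $\eta/2$. Fix $\delta>0$ with $3^{n+1}\sqrt n\,\delta\le\eta/2$, and choose $q_j\in\mathcal A_0$ with $|q_j-\partial_jP|\le\delta$.

The compact set $\bigcup_{i\ne j}(Z_i\cap\operatorname{supp}\partial_i\partial_jP)$ misses $Z_j$. Let $\chi_j\in\mathcal A_0$ be a cutoff that equals 1 near $Z_j$ and whose support misses this set. Define
$$p_j^0=\chi_j\,\partial_jP+(1-\chi_j)q_j.$$
Then $|p_i^0-\partial_iP|\le\delta$. Near $Z_i$ we have $p_i^0=\partial_iP$ and, for $j\ne i$, $\partial_ip_j^0=\chi_j\partial_i\partial_jP=0$. Hence the compact set
$$D_i=X\cap\Big(\operatorname{supp}(p_i^0-\partial_iP)\cup\bigcup_{j\ne i}\operatorname{supp}\partial_ip_j^0\Big)$$
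misses $Z_i$.

**Step 2: nested cutoffs.** For each nonzero $s\in\{-1,0,1\}^n$, let
$$O_s=\{x:s_if_i(x)>0\text{ whenever }s_i\ne0\}.$$
We choose cutoffs $\varphi_s\in\mathcal A_0$ with compact support in $O_s$, by induction on the number of nonzero entries of $s$. If $s=s_ie_i$, require $\varphi_s=1$ on $D_i\cap\{s_if_i\ge0\}$. Otherwise require $\varphi_s=1$ on
$$\bigcup_{i:s_i\ne0}\big(X\cap\operatorname{supp}\partial_i\varphi_{s-s_ie_i}\cap\{s_if_i\ge0\}\big).$$
These sets are compact. They lie in $O_s$ because $D_i$ misses $Z_i$, and because $\operatorname{supp}\partial_i\varphi_{s-s_ie_i}$ misses $Z_i$ and lies in $O_{s-s_ie_i}$. So the cutoffs exist, and they do not depend on $L$.

**Step 3: exponential decay.** Set
$$m_i=\sum_{s:s_i\ne0}\varphi_s^L,\qquad p=p^0+2\delta\sum_s s\,\varphi_s^L.$$
The choice of $\delta$ gives $|p-\nabla U|\le\eta$. Compactness of the supports gives (a).

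We have $\sigma_i=(p_i^0-\partial_iP)+2\delta\operatorname{sign}(f_i)m_i$. Since $m_i\ge1$ on $D_i$, on all of $X$ we have
$$|p_i^0-\partial_iP|\le\delta m_i,\qquad|\partial_ip_j^0|\le Cm_i\quad(j\ne i).$$
This proves (b) and handles $p^0$ in (c).

If $s_i\ne0$, the inequality $t^{L-1}\le2(t^L+2^{-L})$ on $[0,1]$ gives $|\nabla\varphi_s^L|\le CL(m_i+2^{-L})$. If $s_i=0$ and $\partial_i\varphi_s(x)\ne0$ at some $x\in X$, then $f_i(x)\ne0$. Step 2 then gives $\varphi_{s'}(x)=1$ for $s'=s+\operatorname{sign}(f_i(x))e_i$. Thus $m_i(x)\ge1$ and $|\partial_i\varphi_s^L(x)|\le CLm_i(x)$. Summing over $s$ proves the first bound in (c). The second follows by differentiating $p_i$. ∎

### A.4 Proof of Theorem 2

We choose $\eta$ small and apply Lemma 9. We then choose $\theta>0$ small, and finally $h$ small. Put $L=\lceil2\log_2(1/h)\rceil$, so that $2^{-L}\le h^2$. Take a dyadic grid of width $w$ with $\theta/(2L)<w\le\theta/L$. For every grid point $a$, define
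$$\ell_a(x)=P(a)+\sum_j\bar p_j(a)(x_j-a_j),\qquad\bar p_j(a)=\frac1w\int_0^wp_j(a+te_j)\,dt,$$
and define $V$ by (2).

**Approximation.** Within distance $O(w)$ of $Q_a$,
$$|\ell_a-U|\le\eta+O(w),\qquad|\nabla\ell_a-\nabla U|\le\sqrt n\,\eta+O(w).\tag{5}$$
The sum in (2) is the $\ell_1$ distance to $Q_a$. For small $h$, the factor $1/h$ exceeds the Lipschitz constant of $\ell_a-U$ on $B$, so $g_a\le U+\eta+O(w)$ on $B$. On $Q_a$ all ReLUs of $g_a$ are inactive, and
$$V\ge g_a=\ell_a.\tag{6}$$
For small $\eta$ this proves item 1, and shows that $\ell_a>0$ on each cell $Q_a$ meeting $K$. These cells stay a fixed distance from 0, so $V(0)=0$. Thus $V$ is a certificate.

Fix such a cell, and let $\widehat Q=a+[-w,2w]^n$. If $\widehat Q\not\subseteq X$, then (4)–(6) give $V>1$ on $Q_a$, provided $\eta<\eta_0/2$. Assume from now on that $\widehat Q\subseteq X$.

Let $E$ be the interval enclosure of $f(Q_a)$, and write $y=x+hv$ with $x\in Q_a$ and $v\in E$. For small $h$ we have $|v|\le b+1$ and $y\in\operatorname{int}B$. It suffices to bound every output by
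$$g_{a'}(y)\le\lambda\ell_a(x),\tag{7}$$
since (6) and $\ell_a>0$ then make $\lambda\ell_a$ a witness. We prove (7) for all $(x,v)\in Q_a\times E$ after replacing each ReLU $z_+$ by a minorant $\alpha z$ with constant $\alpha\in[0,1]$. The resulting inequality is affine in $(x,v)$, so this also proves item 3.

**Distant cells.** If $a'-a\notin w\{-1,0,1\}^n$, some ReLU argument in $g_{a'}(y)$ is at least $w-(b+1)h\ge w/2$ throughout $Q_a\times E$. Give it slope 1 and the others slope 0. The resulting bound is at most $O(1)-w/(2h)<0$, which proves (7).

**Crossing one face.** For grid points $d$ and $d'=d+we_i$, put $\Delta_j=\bar p_j(d')-\bar p_j(d)$. The definition of $\ell_d$ gives the exact identity
$$\ell_{d'}(x)-\ell_d(x)=-\int_0^w\sigma_i(d+te_i)\,dt+\Delta_i(x_i-d_i')+\sum_{j\ne i}\Delta_j(x_j-d_j).\tag{8}$$
By Lemma 9(c), $\log(m_i+2^{-L})$ is $CL$-Lipschitz on $\widehat Q$. For small $\theta$, the function $m_i+2^{-L}$ therefore varies by a factor of at most 2 there. Write $\underline m_i=\min_{\widehat Q}m_i$. If $Q_d,Q_{d'}\subseteq\widehat Q$, then (c) gives
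$$|\Delta_i|\le C\theta,\qquad|\Delta_j|\le2C\theta(\underline m_i+h^2)\quad(j\ne i).$$

Now let $a'=a+w\tau$ with $\tau\in\{-1,0,1\}^n$, and move from $a$ to $a'$ one coordinate at a time. For $\tau_i\ne0$, put
$$u_i(z)=\begin{cases}a_i+w-z_i,&\tau_i=1,\\z_i-a_i,&\tau_i=-1.\end{cases}$$
Then $u_i(x)\ge0$ and $u_i(y)=u_i(x)-h\tau_iv_i$. Also, $(u_i(y))_+$ is one of the ReLUs in $g_{a'}(y)$.

Let $J_i(x)$ be the change in the affine piece at the step in coordinate $i$, so that $\ell_{a'}-\ell_a=\sum_{\tau_i\ne0}J_i$. Put $\mu=4nC\theta$. Since $|x_j-d_j|\le2w$, identity (8) yields
$$J_i(x)\le-\tau_i\int\sigma_i+\mu u_i(x)+\mu w(\underline m_i+h^2),\tag{9}$$
where the integral is over a grid edge of length $w$ in $\widehat Q$. Choose $\theta$ so that $\mu\le\delta$ and $n\mu(b+1)\le\gamma/4$. There are two cases.

*Case 1: $\tau_if_i>-\beta$ throughout $\widehat Q$.* By Lemma 9(a) and (b), $\tau_i\sigma_i\ge\delta m_i$ there. The integral in (9) absorbs $\mu w\underline m_i$, so for small $w$,
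$$J_i(x)\le\mu u_i(x)+h^2\le\mu u_i(y)+\mu(b+1)h+h^2.$$
Take the slope $\alpha_i=\mu h$.

*Case 2: $\tau_if_i\le-\beta$ somewhere in $\widehat Q$.* For small $w$, every $v\in E$ has $\tau_iv_i\le-\beta/2$. Since $\sigma_i$ and $m_i$ are bounded independently of $L$,
$$J_i(x)\le\mu u_i(x)+O(w)\le u_i(x)/h+\beta/2\le u_i(y)/h.$$
Take the slope $\alpha_i=1$.

**Summing.** Give all remaining ReLUs slope 0. By (3) and (5), for small $\eta$ and $w$ we have $\nabla\ell_{a'}\cdot v+\kappa\ell_a(x)\le-\gamma/2$. Therefore
$$\begin{aligned}g_{a'}(y)&\le\ell_{a'}(y)-h^{-1}\sum_{\tau_i\ne0}\alpha_iu_i(y)\\&\le\ell_a(x)+h\nabla\ell_{a'}\cdot v+\gamma h/4+nh^2\\&\le\lambda\ell_a(x)-\gamma h/4+nh^2.\end{aligned}$$
This proves (7) for small $h$, including the case $a'=a$.

**The plane.** For $n=2$, the sets $Z_1$ and $Z_2$ are disjoint. Replace Steps 2 and 3 of Lemma 9 as follows. Let $1-m_i$ be a smooth cutoff that equals 1 near $Z_i$ and whose support misses $D_i$, with the two supports disjoint. Put $p_i=p_i^0+2\delta\operatorname{sign}(f_i)m_i$. This is smooth near $X$, and (a), (b) and (5) still hold.

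For $j\ne i$, the set $X\cap\operatorname{supp}\partial_ip_j$ lies in $D_i\cup\operatorname{supp}(1-m_j)$, which has positive distance from $\operatorname{supp}(1-m_i)$. So for small $w$, on each $\widehat Q\subseteq X$ either $\partial_ip_j\equiv0$ or $m_i\equiv1$. Hence (9) holds with $\mu=O(w)$. The rest of the argument applies with $w$ a small constant and $h\to0$. ∎

### A.5 Proof of Proposition 3

Besides the dimension formula for definable families, we use two facts.

- Sets definable in $\mathbb R_{\mathrm{an},\exp}$ have finite analytic cell decompositions (van den Dries & Miller, 1994).
- If $A\subset\mathbb R^d$ is definable and $\dim A<d$, then for almost every direction, every line in that direction meets $A$ in a finite set. The good directions lemma (van den Dries, 1998, Chapter 7) gives density of these directions. Their complement is definable, so it has measure zero.

It suffices to treat one set $I$, of size $k$, and one bounded box of states $x$. Let $t_1,\dots,t_n$ be the columns of $T^{-1}$, and let $H=\operatorname{span}(t_j:j\notin I)$. In the original coordinates, the set in (A2) is
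$$A_H=\{x:f(x)\in H\setminus\{0\}\}.$$
The $(n-k)$-dimensional subspaces containing a given nonzero vector have codimension $k$ in the Grassmannian. Counting the dimension of the set of pairs $(x,H)$ with $x\in A_H$ gives $\dim A_H\le n-k$ for almost every $H$.

Fix such an $H$ and project successively along the $t_i$, $i\in I$. Before each projection, the image of $A_H$ has smaller dimension than its ambient space. By the second fact and Fubini's theorem, the composite projection is finite-to-one on $A_H$ for almost every $T$.

Thus $TA_H$ has finite fibres over $y_{I^c}$. Decompose it into analytic cells, with the coordinates $I^c$ ordered first. Each cell is the graph of an analytic map over a submanifold of $\mathbb R^{I^c}$. Locally, such a map extends to a smooth map on all of $\mathbb R^{I^c}$, and countably many of these extensions cover the cell. ∎

### A.6 Proof of Theorem 4

**Lemma 10.** *Let $\ell,\ell'$ be witnesses on $Q(x,w)\subseteq K$, with $w\ge2bh$. Then $\nabla\ell\cdot f<0$ on $Q(x,w/2)$, and the unit gradients of $\ell$ and $\ell'$ differ by at most $4bh/w$. The same holds, for restricted gradients, on a lower-dimensional cube to which $f$ is tangent.*

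*Proof.* For $y\in Q(x,w/2)$ we have $F(y)\in Q(x,w)$, so
$$\ell'(F(y))\le\lambda V(F(y))<V(F(y))\le\ell(y).$$
Taking $\ell'=\ell$ proves the first claim. Let $M=\max(|\nabla\ell|,|\nabla\ell'|)$. The display and its counterpart with $\ell,\ell'$ exchanged give $|\ell-\ell'|\le bhM$ on $Q(x,w/2)$. Hence $|\nabla\ell-\nabla\ell'|\le2bhM/w$. The unit gradients differ by at most $2|\nabla\ell-\nabla\ell'|/M$. ∎

**A family of paths.** The set $G=\operatorname{int}B_1\setminus B_0$ is open and connected. Since $V\le1$ on $G$, every accepted box that meets $G$ has a witness.

An asymptotically stable equilibrium has index $(-1)^n$ (Krasnosel'skii & Zabreiko, 1984, §52). As $f$ has no other zero in $B_1$, the map $f/|f|$ sends the boundary of a box strictly between $B_0$ and $B_1$ onto the unit sphere. Mark $2n$ points of $G$ where it equals $\pm e_i$.

Join them by a polygonal path in $G$, of length $\Lambda$. After a perturbation, every coordinate of every unit edge direction has absolute value at least some $\omega>0$. Fix $0<r\le\min(1,\Lambda)$ such that $Q(x,2r)\subset G$ along the path, and such that $f/|f|$ changes by at most $1/(2\sqrt n)$ within distance $r$ of each marked point.

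Let $\zeta$ be any translate of the path by a vector of length at most $r$, parametrized by arclength. Put $\varrho(t)=\min\{\rho(\zeta(t)),r\}$, which is 1-Lipschitz.

**The witnesses must turn.** We claim that
$$J:=h\int_0^\Lambda\varrho^{-2}\,dt\ \ge\ J_0:=\frac1{324\,b\sqrt n}.\tag{10}$$
Suppose $J<J_0$. Then $\varrho$ has no zero, since it is Lipschitz. Integrating over an interval of length $\varrho(t)/2$ adjacent to $t$ gives $J\ge2h/(9\varrho(t))$. So $\varrho\ge8bh$ everywhere.

Set $t_0=0$, $\varrho_k=\varrho(t_k)$ and $t_{k+1}=t_k+\varrho_k/8$, stopping before $\Lambda$ is exceeded. Let $\nu_k$ be the unit gradient of a witness on $Q(\zeta(t_k),\varrho_k/2)$. Since $\varrho_{k+1}\ge7\varrho_k/8$, this cube and the next both contain $Q(\zeta(t_k),\varrho_k/4)$. On $[t_k,t_{k+1}]$ we have $\varrho\le9\varrho_k/8$, so Lemma 10 gives
$$|\nu_{k+1}-\nu_k|\le\frac{16bh}{\varrho_k}\le162\,bh\int_{t_k}^{t_{k+1}}\varrho^{-2}\,dt.$$
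Hence $|\nu_k-\nu_0|<1/(2\sqrt n)$ for all $k$. By Lemma 10, at every point of $\zeta$ some $\nu_k$ satisfies $\nu_k\cdot f<0$. It follows that $\nu_0\cdot f/|f|<1/(2\sqrt n)$ along $\zeta$.

Some coordinate of $\nu_0$ has absolute value at least $1/\sqrt n$. At the corresponding translated marked point, $\nu_0\cdot f/|f|\ge1/(2\sqrt n)$. This contradiction proves (10).

**The turning is concentrated.** Take a proof with $N=N(V)$ boxes. The line through an edge of $\zeta$ meets each box in an interval, giving at most $2N$ endpoints. Suppose a point of the edge is at distance $d$ from the nearest endpoint. A proof box containing it then contains the part of the line within distance $d$, and hence the centred cube of half side $\omega d$. So $\varrho\ge\min(r,\omega d)$ at that point.

Let $Y_d\subseteq[0,\Lambda]$ consist of the parameters within distance $d$ of an endpoint for their own edge. Then
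$$|Y_d|\le CNd,\qquad\int_{[0,\Lambda]\setminus Y_d}\varrho^{-2}\,dt\le C(1+N/d),$$
where $C$ depends only on the original path and $r$. Take $d=4CNh/J_0$. For small $h$, (10) gives $\int_{Y_d}\varrho^{-2}\ge J_0/(2h)$. By Hölder's inequality,
$$\int_0^\Lambda\varrho^{-n}\,dt\ge\Big(\frac{J_0}{2h}\Big)^{n/2}|Y_d|^{1-n/2}\ge c\,h^{-n/2}\min(1,N^2h)^{1-n/2}.$$
Integrate this over the ball of translations. Since $\min(\rho,r)\ge r\rho$, Fubini's theorem bounds the integral of the left side by $\Lambda r^{-n}N_\rho(V)$. This proves Theorem 4, and Corollary 5 follows by rearranging. ∎

### A.7 Steepness and degenerate coordinates

*Proof of Proposition 6.* Fix a smallest proof. By continuity we may translate $S$ slightly, so assume its plane lies in no face hyperplane of that proof. The boxes then cut $S$ into at most $N(V)$ rectangles with disjoint relative interiors. Each has a witness $\ell$, and on it
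$$0\le V-\ell\le V-V\circ F\le bh\operatorname{Lip}_B(V).$$
The alternating corner sum of $\ell$ is zero, so that of $V$ is at most $2bh\operatorname{Lip}_B(V)$ in absolute value. Sum over the rectangles. ∎

*Proof of Proposition 7.* Let $R=[1,8]\times[-\frac1{10},\frac1{10}]^2$, let $d(x)$ be the $\ell_1$ distance to $R$, and put
$$W=x_1^2+(x_2-x_1\cos x_1)^2+(x_3-x_1\sin x_1)^2,\qquad f=-(d\,\partial_1W,\ \partial_2W,\ \partial_3W).$$
The field is tame. The function $W$ is proper and positive definite, and
$$\nabla W\cdot f=-d(\partial_1W)^2-(\partial_2W)^2-(\partial_3W)^2.$$
If the last two terms vanish, then $|(x_2,x_3)|=|x_1|$, so $x\notin R$, and $\partial_1W=2x_1$. Thus $\nabla W\cdot f<0$ away from 0, and the origin is globally asymptotically stable. On $R$,
$$f(t,y)=\big(0,\ 2t(\cos t,\sin t)-2y\big).$$

Take a proof with $N$ boxes. Their faces cut each of the last two sides of $R$ into at most $2N+1$ intervals. So there is a square $\Sigma\subseteq[-\frac1{10},\frac1{10}]^2$, with centre $y$ and half side $w=1/(10(2N+1))$, whose interior is crossed by none of these cuts. Every proof box that meets the segment $[1,8]\times\{y\}$ contains $\Sigma$ in its cross-section. It also has a witness, because $V\le1$ on $R$.

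If $w<2bh$, then $N=\Omega(1/h)$ and we are done. Otherwise Lemma 10 applies on every square $\{t\}\times\Sigma$ with $t\in[1,8]$. For each box meeting the segment, let $\nu$ be the unit vector along $(\partial_2\ell,\partial_3\ell)$. Any two of these boxes are joined by a chain of at most $N$ of them, in which consecutive boxes share such a square. Their vectors therefore differ by at most $4bhN/w$.

Fix one vector $\nu_0$. Since $7>2\pi$, some $t\in[1,8]$ has $(\cos t,\sin t)=\nu_0$. By Lemma 10, the vector $\nu$ of a box containing $(t,y)$ satisfies $\nu\cdot(t\nu_0-y)<0$. Hence $\nu\cdot\nu_0<1/2$, so $|\nu-\nu_0|>1$. It follows that $40bhN(2N+1)>1$. ∎
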